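# A Power Law for the Risk of Stealthy Attacks on Uncertain Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much protection a control system draws from the adversary's ignorance of its parameters. We study the maximum expected loss of Anand, Teixeira and Ahlén, without their restriction to attacks that are stealthy for every plant. For arbitrary parametric uncertainty, we show that single sinusoids attain this risk up to a constant factor. For non-repeated parameters known to within $\rho$, and under a generic rank condition, we prove that the largest probability of an undetected impact above $t^2$ has exact order $(1+\rho t)^{-\kappa}$. The exponent $\kappa$ is an integer given by a rank formula, and the risk is bounded if and only if $\kappa\ge2$. For generic structured systems with small uncertainty in all attacked channel gains, $\kappa$ equals the security index minus one. Without the rank condition, the upper bound persists up to logarithmic factors. An example with closed-form risk illustrates the results.

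## I. Introduction

An adversary with an exact model and enough compromised channels can cause unlimited damage without raising an alarm [1], [2]. Real adversaries have inexact models, and moving target defenses deliberately make them less exact [3]. An operator therefore needs to know when this ignorance makes the risk finite. The review [4] stresses the need for probabilistic metrics for such adversaries. Three lines of work are closely related to this question.

Firstly, Anand, Teixeira and Ahlén [5] treat the undetected impact as a random variable and define the risk as its largest expectation. They then restrict the adversary to attacks that are stealthy for every plant, sample the plants, and obtain a semi-definite program (SDP). Their boundedness condition concerns this SDP. It leaves open whether the risk itself is bounded, since an adversary may accept likely detection in exchange for a rare, large impact. The companion work [6] considers an adversary who knows the realized plant.

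Secondly, model error has been studied in static state estimation. The work [7] relates attack size to model accuracy, and [8] constructs attacks that need only the line parameters across a cut. The work [9] computes the detection probability for a given model error, and uses the security index as a proxy for the likelihood of an attack.

Thirdly, security indices for dynamical systems count the channels needed for an undetectable attack [10]–[12]. They give no probability of success for an adversary who must guess the parameters.

To our knowledge, neither the tail of the impact nor the boundedness of the unrestricted risk of [5] has been characterized. Our contributions are the following.

1. For arbitrary uncertainty, we give a necessary and sufficient frequency-domain condition for bounded risk (Theorem 4.1).
2. For non-repeated parameters, we define an integer $\kappa$ and, under a rank condition, prove matching bounds on the tail of the impact (Theorem 4.3). The risk is bounded exactly when $\kappa\ge2$, whereas the restricted problem of [5] is bounded exactly when $\kappa\ge1$.
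3. We show that the rank condition is generic, and that $\kappa+1$ is the security index when the channel gains are uncertain (Theorem 4.5).
4. We bound the tail without the rank condition, for uncertainty of any size (Theorem 4.6).

Sections II and III describe the system and the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* The unit circle is $\mathbb T$, and $\ell_{2e}$ is the space of real signals on $k\ge0$. We write $\|\cdot\|$ for the $\ell_2$-norm, $|\cdot|$ for the Euclidean norm or cardinality, and $\mathbb I$ for the indicator function. Let $[q]=\{1,\dots,q\}$ and $J^c=[q]\setminus J$. For a matrix $M$, $M_J$ consists of the columns in $J$, $M^I$ consists of the rows in $I$, and $M^+$ is the pseudoinverse. Vertical stacking is written $[M;M']$. Subscripts on vectors select entries. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

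## II. Problem background

As in [5], the interconnection of a process, a controller and a detector under attack is

$$
\begin{aligned}
x[k+1]&=A(\delta)x[k]+B(\delta)a[k],\qquad x[0]=0,\\
y_p[k]&=C_p(\delta)x[k]+D_p(\delta)a[k],\\
y_r[k]&=C_r(\delta)x[k]+D_r(\delta)a[k].
\end{aligned}\tag{1}
$$

Here $x[k]\in\mathbb R^n$ is the state, $a[k]\in\mathbb R^m$ the attack, $y_p$ the performance output, and $y_r$ the residue. The parameter $\delta\in\Omega\subset\mathbb R^q$ is random. The transfer matrices from $a$ to $y_p$ and $y_r$ are $G_p(\zeta,\delta)$ and $G_r(\zeta,\delta)$.

**Assumption 2.1.** The set $\Omega$ is compact, the matrices in (1) are continuous in $\delta$, and $A(\delta)$ is Schur stable for all $\delta\in\Omega$. ◁

### A. Data injection attack scenario

The adversary knows (1) and the law of $\delta$, and chooses $a\in\ell_{2e}$ without seeing $\delta$. It may attack actuators, sensors, or both. The attack is *stealthy* if $\|y_r\|\le1$, and *state-vanishing* if $x[k]\to0$.

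### B. Structure of the uncertainty

All results after Theorem 4.1 use the standard linear fractional description with non-repeated real parameters.

**Assumption 2.2.** We have $\Omega=[-\rho,\rho]^q$. System (1) arises from a fixed real linear time-invariant system with inputs $(a,w)$ and outputs $(y_p,y_r,z)$ by closing the scalar loops $w_i=\delta_iz_i$, $i\in[q]$. The interconnection is well posed on $\Omega$. ◁

This covers separate perturbations of any entries of the process, controller and detector matrices. The signal $z_i$ is the one multiplied by $\delta_i$.

For the analysis, we add a fictitious input by setting $w=\operatorname{diag}(\delta)z+d$. For inputs $\zeta^kv$ and $\zeta^kd$ with $\zeta\in\mathbb T$, the steady-state amplitudes are

$$
y_r=G_rv+Nd,\qquad z=Zv+Wd. \tag{2}
$$

This defines the transfer matrices $N,Z,W$, which depend on $(\zeta,\delta)$.

## III. Problem formulation

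**Definition 3.1 (Impact and risk [5]).** The impact random variable and the maximum expected loss are

$$
X(a,\delta)=\|y_p\|^2\,\mathbb I\big(\|y_r\|\le1,\ x[k]\to0\big),\qquad
\gamma_{RA}=\sup_{a\in\ell_{2e}}\mathbb E\,X(a,\delta),
$$

with the convention $\infty\cdot0=0$. ◁

We also consider the *tail of the impact*,

$$
\Pi(t)=\sup_{a\in\ell_{2e}}\mathbb P\big(X(a,\delta)>t^2\big).
$$

Let $\gamma_{\rm rob}\le\gamma_{RA}$ be the supremum of $\mathbb E X$ over attacks that are stealthy and state-vanishing for every $\delta\in\Omega$. This is the problem sampled in [5]. Our aim is to determine the order of $\Pi(t)$ and to decide when $\gamma_{RA}$ is bounded.

## IV. Risk assessment for a bounded-rational adversary

### A. Reduction to a single sinusoid

For $\zeta\in\mathbb T$ and $v\in\mathbb C^m$, define

$$
X^s(\zeta,v,\delta)=|G_p(\zeta,\delta)v|^2\,\mathbb I\big(|G_r(\zeta,\delta)v|\le1\big).
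$$

**Theorem 4.1.** Under Assumption 2.1, there is a constant $K$ with the following property. For every law on $\Omega$ and every nondecreasing, left-continuous $f:[0,\infty]\to[0,\infty]$,

$$
\sup_{\zeta,v}\mathbb E f(X^s)\ \le\ \sup_{a}\mathbb E f(X)\ \le\ K\sup_{\zeta,v}\mathbb E f(KX^s).
$$

In particular, $\gamma_{RA}<\infty$ if and only if $\sup_{\zeta,v}\mathbb E X^s<\infty$.

*Proof.* See Appendix A.1. ∎

### B. The secrecy index

For $J\subseteq[q]$, define

$$
R(J)=[G_r;\,Z^{J^c}],\qquad T(J)=[N_J;\,W^{J^c}_J].
$$

These matrices map $v$ and $d_J$, respectively, to $(y_r,z_{J^c})$. The rank of $T(J)$ does not depend on $\delta$ (Appendix A.2).

**Definition 4.1 (Secrecy index).** The set $J$ is *exposed* if there is no constant $C$ such that $|G_pv|\le C|R(J)v|$ for all $\zeta\in\mathbb T$, $\delta\in\Omega$ and $v\in\mathbb C^m$. The *secrecy index* is

$$
\kappa=\min\{\operatorname{rank}T(J):\ J\text{ exposed},\ \zeta\in\mathbb T\},
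$$

with $\kappa=\infty$ if no set is exposed. ◁

In words, $J$ is exposed if the output-to-output gain [2] is unbounded over $\Omega$ even when the detector also sees $z_i$ for all $i\notin J$. Supersets of exposed sets are exposed. If $\kappa=\infty$, then $X^s$ is bounded, and so is $X$ by Theorem 4.1 applied to point masses. The case of interest is thus $\kappa<\infty$.

**Definition 4.2 (Regularity).** The system is *regular* on $\Omega$ if, for each $J$, the matrices $N_J$, $R(J)$ and $[R(J);G_p]$ have constant rank on $\mathbb T\times\Omega$. ◁

Regularity excludes isolated zeros on the unit circle, but allows perfectly undetectable attacks.

**Lemma 4.2.** For a regular system, $J$ is exposed if and only if $\operatorname{rank}[R(J);G_p]>\operatorname{rank}R(J)$. Moreover,

$$
\kappa=\min\{\operatorname{rank}N_J:\ J\text{ exposed}\}. \tag{3}
$$

*Proof.* See Appendix A.2. ∎

Hence $\kappa$ is determined by the nominal static gains, that is, at $(\zeta,\delta)=(1,0)$.

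### C. Risk assessment

We now state the main theorem.

**Theorem 4.3.** Let Assumptions 2.1 and 2.2 hold on $\Omega_0=[-\rho_0,\rho_0]^q$. Let the system be regular there, with $\kappa<\infty$. There are $c,C>0$ such that the following hold for all $t>0$ and all $\Omega=[-\rho,\rho]^q$ with $0<\rho\le\rho_0$.

1. If $\kappa\ge1$ and $\delta$ has a density on $\Omega$ bounded by $L(2\rho)^{-q}$, then $\sup_a\mathbb E X^{\kappa/2}\le CL\rho^{-\kappa}$.
2. There is a list of at most $C(1+\rho t)^\kappa$ finitely supported attacks such that, for every $\delta\in\Omega$, some attack in the list has $X(a,\delta)>t^2$.

Consequently, under this density bound,

$$
c\,(1+\rho t)^{-\kappa}\ \le\ \Pi(t)\ \le\ CL\,(1+\rho t)^{-\kappa}. \tag{4}
$$

The lower bound holds for every law on $\Omega$.

*Proof.* See Appendix A.3. ∎

In words, the adversary has to guess exactly $\kappa$ real numbers to accuracy $1/t$. Shaping the attack in time or frequency gains at most a constant factor. So does any change of law by the defender, compared with the uniform law.

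The theorem also gives the model an effective key length. Suppose the adversary obtains $b$ bits of arbitrary information about $\delta$ before attacking. A union bound over the $2^b$ messages limits its success probability to $2^b\Pi(t)$. Together with statement 2, this shows that $\kappa\log_2(1+\rho t)+O(1)$ bits are necessary and sufficient to exceed impact $t^2$ with probability $1/2$.

**Corollary 4.4 (Boundedness).** In the setting of Theorem 4.3, assume the density bound with $L$ fixed.

1. For $p>0$, $\sup_a\mathbb E X^{p/2}<\infty$ if and only if $p\le\kappa$.
2. $\gamma_{RA}<\infty$ if and only if $\kappa\ge2$. In that case $\gamma_{RA}\asymp\rho^{-2}$.
3. $\gamma_{\rm rob}<\infty$ if and only if $\kappa\ge1$.

*Proof.* See Appendix A.3. ∎

Thus the restricted problem reports a finite value for an infinite risk precisely when $\kappa=1$. By (3), a finite $\kappa$ is at most the dimension of $y_r$. So, for a regular system with a scalar residue, secrecy never turns an infinite output-to-output gain into a finite risk.

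The criterion is easy to test. Each $J$ with $\operatorname{rank}N_J\le1$ lies in one of the $q$ sets $\{j:N_j\in\operatorname{im}N_i\}$, $i\in[q]$. For a regular system, the risk is bounded exactly when none of these sets is exposed. This takes $q$ rank comparisons and no sampling.

### D. Relation to the security index

Consider the process

$$
x_o[k+1]=A_ox_o[k]+B_o\tilde u[k],\qquad y=C_ox_o,\qquad y_p=E_ox_o+F_o\tilde u .
$$

An attacked actuator delivers $\tilde u_j=g_j(u_j+a_j)$, and an attacked sensor delivers $\tilde y_j=g_jy_j+a_j$. Each attacked channel has its own gain $g_j$ and attack component $a_j$. The other channels are ideal. A known linear controller produces $u$ from $\tilde y$, and a known linear detector produces $y_r$ from $(u,\tilde y)$.

Call the detector *faithful* if, for each $\zeta\in\mathbb T$, every steady-state solution of the controller and detector equations with $y_r=0$ has $u=0$ and $\tilde y=0$. The usual observer residue $y_r=\tilde y-\hat y$ is faithful when the controller stabilizes the observer's model. Indeed, $y_r=0$ then leaves a stable autonomous loop.

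Fix the zero patterns of the process matrices. Let $\theta$ collect their remaining entries and the gains $g_j$. The uncertainty $\delta$ is added to a chosen subset of the entries of a nominal value $\theta^0$.

Let $s$ be the least cardinality of a set $I$ of attack channels such that, at $\theta^0$, the normal rank of $[G_r;G_p]_I$ exceeds that of $(G_r)_I$. Put $s=\infty$ if there is no such set. This is the security index of [11], [12], with the requirement that a given actuator is used replaced by the requirement that $y_p$ is affected.

**Theorem 4.5.** For almost every $\theta^0$, every nominally stable loop with a faithful detector is regular for all sufficiently small $\rho$, and $\kappa\le s-1$. If all gains $g_j$ are among the uncertain parameters, then

$$
\kappa=s-1 .
$$

*Proof.* See Appendix A.4. ∎

With uncertain gains, a bounded density and $s<\infty$, we obtain $\Pi(t)\asymp(1+\rho t)^{1-s}$. The risk is then bounded exactly when $s\ge3$. If two channels suffice for an undetectable attack, the risk is infinite whichever parameters are kept secret. Once the channel gains are secret, hiding the rest of the process does not improve the exponent.

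### E. Systems that are not regular

On a large uncertainty set, gains may vanish and zeros may cross the unit circle. The secrecy index still controls the tail.

**Theorem 4.6.** Let Assumptions 2.1 and 2.2 hold, let $\kappa<\infty$, and let $\delta$ have a bounded density.

1. For $t\ge2$, $\Pi(t)\le Ct^{-\kappa}(\log t)^q$. In particular, $\gamma_{RA}<\infty$ if $\kappa\ge3$.
2. Suppose $R(J)v=0$ and $G_pv\ne0$ at $(\zeta,\delta^0)$, where $\zeta=\pm1$ and $\delta^0$ is interior to $\Omega$. Suppose the density is bounded away from zero near $\delta^0$. Then $\Pi(t)\ge ct^{-r}$ for $t\ge2$, where $r$ is the rank of $T(J)$ at $\zeta$. In particular, $\gamma_{RA}=\infty$ if $r\le1$.

*Proof.* See Appendix A.5. ∎

When $r=\kappa$, the two statements determine the exponent of the tail.

## V. Numerical example

Consider $q+1$ first-order units, each with an attacked actuator:

$$
x_j[k+1]=\tfrac12x_j[k]+a_j[k]\quad(0\le j\le q),\qquad y_p=x_0,\qquad y_{r,j}=(1+\delta_j)x_0+x_j\quad(j\in[q]).
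$$

Let $\delta$ be uniform on $[-\rho,\rho]^q$. Here $N=I$ and $z_j=x_0$. The system is regular and only $[q]$ is exposed, so $\kappa=q$.

An attack with $\|x_0\|=\infty$ is stealthy for at most one $\delta$. For a finite-energy attack with $x_0\ne0$, projecting each $x_0+x_j$ onto $x_0$ gives

$$
\|y_r\|^2=\|x_0\|^2\,|\delta-\bar\delta|^2+\beta,
$$

where the adversary chooses $\bar\delta\in\mathbb R^q$ and $\beta\ge0$ freely. The choice $\beta=0$, $\bar\delta=0$ is optimal, by symmetry and the Brunn–Minkowski inequality. Hence

$$
\Pi(t)=\mathbb P(|\delta|\le1/t),\qquad \gamma_{RA}=\sup_{t>0}t^2\,\mathbb P(|\delta|\le1/t),\qquad \gamma_{\rm rob}=\frac1{q\rho^2}.
$$

This gives $\gamma_{RA}=\pi/(4\rho^2)$ for $q=2$, and $\gamma_{RA}=\frac\pi8\big(6-4\sqrt[3]{3/2}\big)\rho^{-2}$ for $q=3$.

**Table I.** Risk for $\rho=0.1$.

| $q=\kappa$ | $\gamma_{\rm rob}$ | $\gamma_{RA}$ | $\Pi(100)$ |
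|---|---|---|---|
| 1 | 100 | $\infty$ | $10^{-1}$ |
| 2 | 50 | 78.5 | $7.9\cdot10^{-3}$ |
| 3 | 33.3 | 55.8 | $5.2\cdot10^{-4}$ |

For $q=1$, the sampled problem of [5] has value $4/h^2$, where $h$ is the range of the samples. This value converges to 100, although the risk is infinite.

Two further examples show that Theorem 4.3 fails without regularity. In both, $a$ is scalar, $y_p=a$, and $\delta$ is uniform on a small box.

- For $y_r=(\delta_1\delta_2a,\ \delta_3a)$, we have $\kappa=2$. However, $\Pi(t)\asymp t^{-2}\log t$ for large $t$, so $\gamma_{RA}=\infty$.
- For $G_r=1+\zeta^{-2}+\delta_1+\delta_2(1+\delta_1\zeta^{-1})$, we have $\kappa=1$. For small $\epsilon$, the inequality $|G_r|\le\epsilon$ forces $|\delta_1+\delta_2|=O(\epsilon)$ and $|\delta_1^2-2\operatorname{Re}\zeta|=O(\epsilon)$. Its probability is $O(\epsilon^{3/2})$, and this order is attained at $\zeta=\mathrm i$. Thus $\Pi(t)\asymp t^{-3/2}$ for large $t$.

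## VI. Conclusion and future work

For regular systems, we showed that the undetected impact obeys a power law with an integer exponent, and that this exponent decides whether the maximum expected loss is bounded. Generically, with uncertain channel gains, it is the security index minus one.

The results give orders of magnitude, with constants that depend on the system. Repeated parameters, and irregular systems with $\kappa\le2$ not settled by Theorem 4.6, are covered only by the criterion of Theorem 4.1. Future work includes these cases, and adversaries who identify the plant from intercepted signals during the attack.

## Appendix

### A.1. Proof of Theorem 4.1

*Step 1 (Truncation).* Given $a\in\ell_{2e}$, let $b^\tau[k]=a[k]/2$ for $k<\tau$ and $b^\tau[k]=0$ afterwards. Suppose $X(a,\delta)>0$. The residue energy of $b^\tau$ is at most $\frac14(1+C|x[\tau]|^2)$, which is below 1 for large $\tau$. Its performance energy is at least $\frac14\sum_{k<\tau}|y_p[k]|^2$. Therefore $X(a,\delta)\le\liminf_\tau4X(b^\tau,\delta)$ for all $\delta$. By Fatou's lemma, it suffices to bound $\mathbb E f(4X(b,\delta))$ for finitely supported $b$.

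*Step 2 (Finitely many frequencies).* We use Carathéodory's theorem as in experiment design [13]. Let $\chi=\det(\zeta I-A(\delta))$, and let $\mu=\max|\chi|/\min|\chi|$ over $\mathbb T\times\Omega$. Put $h(\zeta,v)=[v;\zeta v;\dots;\zeta^nv]$. For $G\in\{G_p,G_r\}$, there is a matrix $Q(\delta)$ with $\chi Gv=Q(\delta)h(\zeta,v)$.

Let $H$ be the mean over $\mathbb T$ of $hh^*$, evaluated at $v=\sum_kb[k]\zeta^{-k}$. The set $\{hh^*:\zeta\in\mathbb T,\ |v|=1\}$ is compact, and its elements have trace $n+1$. The convex cone it generates is therefore closed, and contains $H$. Hence

$$
H=\sum_{l=1}^{\nu}h(\zeta_l,v_l)h(\zeta_l,v_l)^*,\qquad \nu=m^2(n+1)^2,
$$

with $(\zeta_l,v_l)$ independent of $\delta$. Evaluate $\operatorname{tr}(QHQ^*)$ in both ways and use Parseval's identity. For either $G$, its output $y$ under $b$, and every $\delta$, we get

$$
\mu^{-2}\sum_l|G(\zeta_l,\delta)v_l|^2\le\|y\|^2\le\mu^2\sum_l|G(\zeta_l,\delta)v_l|^2 .
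$$

If $\|y_r\|\le1$, then $|G_r(\zeta_l,\delta)v_l|\le\mu$ for all $l$. It follows that

$$
X(b,\delta)\le\nu\mu^4\max_lX^s(\zeta_l,v_l/\mu,\delta).
$$

This proves the upper bound with $K=4\nu\mu^4$.

*Step 3 (Lower bound).* For $\zeta\ne\pm1$, let $a^\tau[k]=\sqrt{2/\tau}\operatorname{Re}(\zeta^kv)$ for $k<\tau$, and zero afterwards. The transients have norm $O(\tau^{-1/2})$, so the output norms tend to $|G_pv|$ and $|G_rv|$. For $0<\alpha<1$, this gives $\liminf_\tau X(\alpha a^\tau,\delta)\ge\alpha^2X^s(\zeta,v,\delta)$. Apply Fatou's lemma and let $\alpha\uparrow1$. The case $\zeta=\pm1$ follows in the same way from $\liminf_{\zeta'\to\zeta}X^s(\zeta',\alpha v,\delta)\ge\alpha^2X^s(\zeta,v,\delta)$. ∎

### A.2. Preliminaries and proof of Lemma 4.2

From here on, for fixed $(\zeta,v)$, the symbols $y_p,y_r,z$ denote steady-state amplitudes unless stated otherwise. We record four facts.

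**(F1) Dependence on $\delta$.** Let $\psi=\det(I-\operatorname{diag}(\delta)W(\zeta,0))$. Schur's formula gives $\psi(\zeta,\delta)=\psi(\infty,\delta)\chi(\zeta,\delta)/\chi(\zeta,0)$, and well-posedness means $\psi(\infty,\delta)\ne0$. So $\psi$ and $1/\psi$ are stable causal filters, bounded uniformly on $\Omega$. Each entry of $\psi G_p$, $\psi G_r$ and $\psi Z$ is a bordered determinant in which $\delta_i$ occurs in one row only. Like $\psi$, it is multiaffine in $\delta$.

**(F2) Change of parameter.** The steady state at $\delta$ is given by (2), with the matrices taken at $\delta^0$ and with $d$ the unique solution of

$$
d=\operatorname{diag}(\delta-\delta^0)(Zv+Wd).
$$

In particular, $\partial y_r/\partial\delta_j=N_jz_j$ and $\partial z/\partial\delta_j=W_jz_j$.

**(F3) The rank of $T(J)$ is independent of $\delta$.** For $v=0$, the map $d\mapsto w$ is a bijection because $\psi\ne0$. It carries $\ker T(J)$, extended by zeros, onto the set of inputs $w$ of the fixed system for which $w_{J^c}=0$, $z_{J^c}=0$ and $y_r=0$. This set does not involve $\delta$.

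**(F4) Large signals form an exposed set.** Choose $C_0>0$ such that $|y_p|\le C_0\max\{|y_r|,\ |z_i|:i\notin J\}$ for every $J$ that is not exposed. If $\lambda\ge1$, $|y_r|\le1$ and $|y_p|>C_0\lambda$, then $\{i:|z_i|>\lambda\}$ is exposed.

**Lemma A.1.** Fix $(\zeta,\delta)$, and let $J$ satisfy $N_i\notin\operatorname{im}N_J$ for all $i\notin J$. Suppose $\operatorname{rank}N_J$ is unchanged by small changes of each $\delta_i$, $i\notin J$, within $\Omega$. Then $\ker T(J)=\ker N_J$.

*Proof.* Changing $\delta_i$ by a small $\eta\ne0$ replaces $N_J$ by

$$
N_J+\frac{\eta}{1-\eta W^i_i}\,N_iW^i_J .
$$

Since $N_i\notin\operatorname{im}N_J$, the new kernel is $\ker N_J\cap\ker W^i_J$. The rank is unchanged, so $\ker N_J\subseteq\ker W^i_J$. ∎

**Lemma A.2.** Let $\Phi$ consist of $r$ components of $(y_r,z)$, regarded as functions of $\delta$. Let $I\subseteq[q]$ with $|I|=r$, and let $\epsilon_1,\dots,\epsilon_r>0$. Then

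$$
\int_\Omega\Big|\det\frac{\partial\Phi}{\partial\delta_I}\Big|\ \mathbb I\big(|\Phi_l|\le\epsilon_l\ \forall l\big)\,d\delta\ \le\ C\rho^{q-r}\prod_l\epsilon_l ,
$$

where $C$ depends only on $q$.

*Proof.* By multilinearity, the modulus of the determinant is at most the sum of the moduli of $2^r$ real Jacobians, in which each $\Phi_l$ is replaced by its real or imaginary part. By (F1), these parts are ratios of real polynomials of degree at most $2q$, with nonvanishing denominator $|\psi|^2$.

Fix one such real map, and fix $\delta_{I^c}$. By the area formula [14], the integral over $\delta_I$ is at most the integral, over $\prod_l[-\epsilon_l,\epsilon_l]$, of the number of preimages with nonzero Jacobian. These preimages are nondegenerate solutions of $r$ polynomial equations of degree at most $2q$ in $r$ unknowns. By Bézout's theorem there are at most $(2q)^r$ of them. Integrating over $\delta_{I^c}$ concludes the proof. ∎

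*Proof of Lemma 4.2.* If the two ranks differ, some $v$ has $R(J)v=0$ and $G_pv\neq0$, so $J$ is exposed. If they agree, then $G_p=G_pR(J)^+R(J)$. Constant rank makes $R(J)^+$ continuous, hence bounded, so $J$ is not exposed.

Since $N_J$ is a submatrix of $T(J)$, $\kappa$ is at least the right side of (3). Conversely, let $J$ be exposed and put $\bar J=\{i:N_i\in\operatorname{im}N_J\}$ at $(1,0)$. Then $\bar J$ is exposed, and Lemma A.1 gives $\operatorname{rank}T(\bar J)=\operatorname{rank}N_{\bar J}=\operatorname{rank}N_J$. ∎

### A.3. Proofs of Theorem 4.3 and Corollary 4.4

All constants in the proof of the theorem are taken for $\Omega_0$, so they do not depend on $\rho$.

*Step 1 (Statement 1).* Fix $(\zeta,v)$. Suppose that $|y_r|\le1$ and $|y_p|\ge2C_0$ at $\delta$. By (F4), the set $J=\{i:|z_i|>|y_p|/(2C_0)\}$ is exposed. By (3), $N_J$ has rank at least $\kappa$ throughout the compact set $\mathbb T\times\Omega_0$. So one of its $\kappa\times\kappa$ minors has modulus at least a uniform $c>0$. By (F2), the corresponding minor of $\partial y_r/\partial\delta$ has modulus at least $c\,(|y_p|/2C_0)^\kappa$. Hence, for every $\delta$,

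$$
(X^s)^{\kappa/2}\le(2C_0)^\kappa+C\sum_{|I|=|V|=\kappa}\Big|\det\frac{\partial (y_r)_V}{\partial\delta_I}\Big|\ \mathbb I(|y_r|\le1).
$$

Lemma A.2, together with $L\ge1$ and $\rho\le\rho_0$, gives $\mathbb E(X^s)^{\kappa/2}\le CL\rho^{-\kappa}$. Theorem 4.1 transfers this bound to all attacks.

*Step 2 (A family of attacks with $\kappa$ parameters).* Fix $\delta^0\in\Omega_0$. Unless stated otherwise, matrices are evaluated at $(1,\delta^0)$, where they are real.

Take an exposed $J$ with $\operatorname{rank}N_J=\kappa$, and enlarge it to contain every $i$ with $N_i\in\operatorname{im}N_J$. By Lemma A.1, $\operatorname{rank}T(J)=\kappa$. By Lemma 4.2, there is a real $v^0$ with $R(J)v^0=0$ and $|G_pv^0|=1$.

The support $S$ of $z^0=Zv^0$ lies in $J$ and is exposed. So $\operatorname{rank}N_S=\kappa$, and the columns of $T(J)$ indexed by $S$ span $\operatorname{im}T(J)$.

Let $\hat v(\delta)$ be the orthogonal projection of $v^0$ onto the kernel of $R(J)$ at $(1,\delta)$. It is smooth because the rank is constant. Differentiating $R(J)\hat v=0$ at $\delta^0$ and using (F2), we get

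$$
T(J)_j\,z^0_j+R(J)\,\frac{\partial\hat v}{\partial\delta_j}=0,\qquad j\in S .
$$

Thus $\operatorname{im}T(J)\subseteq\operatorname{im}R(J)$. The matrix $F=-R(J)^+T(J)$ therefore has rank $\kappa$ and satisfies $R(J)F+T(J)=0$.

For $\delta\in\Omega_0$ near $\delta^0$, the linear equation

$$
d_J=\operatorname{diag}\big((\delta-\delta^0)_J\big)\big(z^0_J+(Z^JF+W^J_J)d_J\big)
$$

has a solution with $|d_J|\le C|\delta-\delta^0|$. Put $d_{J^c}=0$ and $v(\delta)=v^0+Fd_J$. Then (2) gives $y_r=0$ and $z_{J^c}=0$, so the equation in (F2) holds in every component. Consequently,

$$
G_r(1,\delta)v(\delta)=0,\qquad v(\delta)-v^0\in\operatorname{im}F,\qquad |v(\delta)-v^0|\le C_1|\delta-\delta^0|. \tag{5}
$$

*Step 3 (Statement 2).* Let $\mathcal B_r=\{v^0+\xi:\xi\in\operatorname{im}F,\ |\xi|\le C_1r\}$. Choose $r_0>0$ so small that, whenever $|\delta-\delta^0|\le r_0$, (5) holds and $|G_p(1,\delta)v|\ge1/2$ for all $v\in\mathcal B_{r_0}$. Let $M>0$ bound the operator norm of $G_r$.

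For $r\le r_0$, the $\kappa$-dimensional ball $\mathcal B_r$ contains a $1/(6Mt)$-net with at most $C(1+rt)^\kappa$ points. If $|\delta-\delta^0|\le r$, the net point $v$ nearest to $v(\delta)$ satisfies

$$
|G_r(1,\delta)\,3tv|\le\tfrac12,\qquad |G_p(1,\delta)\,3tv|\ge\tfrac32t .
$$

Assign to each net point the pulse $a[k]=3tv/\sqrt\tau$, $0\le k<\tau$. As $\tau\to\infty$, its output norms converge to the two left sides above, uniformly in $\delta$. For large $\tau$, these pulses form a list that works for all $\delta$ within distance $r$ of $\delta^0$.

If $\rho\sqrt q$ is at most the radius $r_0$ belonging to $\delta^0=0$, use this list with $r=\rho\sqrt q$. Otherwise $\rho$ is bounded below, and we join the lists of a finite cover of $\Omega_0$. In both cases the size is at most $C(1+\rho t)^\kappa$.

*Step 4 (The tail).* Under any law, some attack in the list succeeds with probability at least the reciprocal of the list size. This is the lower bound in (4). The upper bound follows from $\Pi\le1$ and, if $\kappa\geq1$, from statement 1 and Markov's inequality. ∎

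*Proof of Corollary 4.4.* We have $\sup_a\mathbb EX^{p/2}\ge t^p\,\Pi(t)$. By (4), the right side is unbounded in $t$ if $p>\kappa$, and is at least $c\rho^{-p}$ at $t=1/\rho$. For $p\le\kappa$, Theorem 4.3 and Jensen's inequality give the upper bound $C\rho^{-p}$. This proves statements 1 and 2.

If $\kappa=0$, then $F=0$ in (5). So $G_r(1,\delta)v^0$ vanishes near $\delta^0$, and by (F1) on all of $\Omega$. Also $G_p(1,\delta)v^0\ne0$ almost everywhere. Long pulses along arbitrarily large multiples of $v^0$ show that $\gamma_{\rm rob}=\infty$.

Let $\kappa\ge1$, and let $a$ be stealthy and state-vanishing for all $\delta$, with output signal $y_p(\delta)$. Statement 1, applied to the uniform law, bounds the mean of $\|y_p(\delta)\|$ over $\Omega$ independently of $a$. By (F1), the filtered signal $\psi y_p(\delta)$ is multiaffine in $\delta$. On any finite horizon, its coefficients span a Euclidean space of dimension at most $2^q$. By equivalence of norms on multiaffine maps into $\mathbb R^{2^q}$, its maximum norm over $\Omega$ is at most $C$ times its mean norm, with $C$ independent of $a$ and of the horizon. Since $\psi$ and $1/\psi$ are uniformly bounded, $\|y_p(\delta)\|$ is bounded independently of $a$ and $\delta$. ∎

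### A.4. Proof of Theorem 4.5

*Step 1 (Regularity).* Consider $N_J$, or any column submatrix of $R(J)$ or $[R(J);G_p]$. By faithfulness, a kernel vector extends to a steady-state solution of the process equations in which $u$, $\tilde y$ and the relevant outputs vanish. Conversely, such a solution is a closed-loop steady state with zero controller and detector states. By stability, it is determined by its inputs.

The nullity of our matrix therefore equals that of the coefficient matrix $\mathcal P(\zeta,\theta)$ of these process equations. This matrix is polynomial in $(\zeta,\theta)$ and does not involve the controller or detector. Let $r$ be its largest rank. The set $\mathcal N$ of those $\theta$ for which the rank is below $r$ somewhere on $\mathbb T$ is closed.

For $\lambda>0$, let $\theta_\lambda$ arise from $\theta$ by multiplying $A_o$ and $B_o$ by $\lambda$. Rescaling the state equation and the inputs $d_i$ that enter it shows that

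$$
\operatorname{rank}\mathcal P(\zeta,\theta_\lambda)=\operatorname{rank}\mathcal P(\zeta/\lambda,\theta).
$$

For almost every $\theta$, some $r\times r$ minor is a nonzero polynomial in $\zeta$. For such $\theta$, we have $\theta_\lambda\in\mathcal N$ for only finitely many $\lambda$. By Fubini's theorem, $\{\theta:\theta_\lambda\in\mathcal N\}$ is a null set for some $\lambda$, so $\mathcal N$ is null.

There are finitely many matrices to consider. For almost every $\theta^0$, a small box around $\theta^0$ thus avoids all the sets $\mathcal N$, and all nominal gains are nonzero. Stability and well-posedness also persist on a small box. Hence the system is regular, and the ranks defining $s$ are constant. We evaluate everything at $(1,0)$.

By Lemma 4.2, $s=\infty$ exactly when $[q]$ is not exposed, that is, when $\kappa=\infty$. Assume now that both are finite.

*Step 2 ($\kappa\le s-1$).* Take $v$ with support $I$ of size $s$, such that $G_rv=0$ and $G_pv\ne0$. The support $S$ of $z=Zv$ is exposed. Since $(G_r)_I$ has constant rank, $v$ extends to a smooth family of kernel vectors supported in $I$. Differentiating as in Appendix A.3 gives $N_jz_j\in\operatorname{im}(G_r)_I$ for $j\in S$. Thus $\kappa\le\operatorname{rank}N_S\le\operatorname{rank}(G_r)_I\le s-1$.

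*Step 3 ($\kappa\ge s-1$ for uncertain gains).* Let $J$ be exposed. Take $v$ with $R(J)v=0$ and $G_pv\ne0$, and let $I$ be its support. Faithfulness gives $u=0$ and $\tilde y=0$.

For $j\in I$, the signal multiplied by $g_j$ is then $v_j$ for an actuator and $-v_j/g_j$ for a sensor. It is nonzero, so the parameter of $g_j$ belongs to $J$. Its column of $N$ is a nonzero multiple of $(G_r)_j$. Hence $\operatorname{rank}N_J\ge r'$, where $r'=\operatorname{rank}(G_r)_I$.

The kernel of $(G_r)_I$ is spanned by vectors with at most $r'+1$ nonzero entries. One of them is not annihilated by $(G_p)_I$. Thus $s\le r'+1\le\operatorname{rank}N_J+1$, and (3) concludes the proof. ∎

### A.5. Proof of Theorem 4.6

Without regularity, the Jacobian of $y_r$ can degenerate, so we also use the small signals $z_i$ as coordinates. The use of chains of subspaces parallels the computation of log canonical thresholds of hyperplane arrangements [15], [16].

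*Step 1 (Classes).* For statement 1, we may assume that $\kappa\ge1$ and that $t$ is large. By Theorem 4.1, it suffices to bound, uniformly in $(\zeta,v)$, the volume of

$$
\mathcal E=\{\delta\in\Omega:\ |y_r|\le1,\ |y_p|>t\}.
$$

Let $\ell=\lfloor\log_2(t/C_0)\rfloor$. For $\delta\in\mathcal E$, the sets $J_k=\{i:|z_i|>2^k\}$, $1\le k\le\ell$, form a decreasing chain, and each is exposed by (F4). Let $e_i$ be the number of these sets that contain $i$. Partition $\mathcal E$ by the vector $e$ into at most $(\ell+1)^q$ classes. Fix one nonempty class, and hence its chain.

*Step 2 (A minor that serves all levels).* Let $I,U\subseteq[q]$, and let $V$ be a set of rows of $N$. Call $(I,U,V)$ *adapted* if

$$
|I|=|U|+|V|,\quad I\subseteq J_1,\quad U\cap J_\ell=\emptyset,\quad |I\cap J_k|-|U\cap J_k|\ge\kappa\ \ \forall k. \tag{6}
$$

We claim that, at every point of $\mathbb T\times\Omega$, some adapted triple has $\det[N^V_I;W^U_I]\ne0$.

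Let $\varepsilon_i$ be the $i$th unit row vector. Let $\mathcal F_k$ be the indexed family consisting of the rows of $N$, together with $\varepsilon_i$ and $W^i$ for $i\notin J_k$. These families increase with $k$, and

$$
\operatorname{rank}\mathcal F_k=q-|J_k|+\operatorname{rank}T(J_k)\ge q-|J_k|+\kappa .
$$

Start from $\{\varepsilon_i:i\notin J_1\}$ and extend it successively to maximal independent subfamilies of $\mathcal F_1,\dots,\mathcal F_\ell$. Then complete it to a basis of $\mathbb C^{1\times q}$ using unit rows.

Let $U$ and $V$ index the chosen rows of $W$ and $N$, and let $I$ index the unit rows that were not chosen. The first three conditions in (6) hold, and the determinant is nonzero. The number of basis elements outside $\mathcal F_k$ is $|J_k\setminus I|+|U\cap J_k|$, and it is at most $|J_k|-\kappa$. This gives the last condition and proves the claim.

Adaptedness depends only on the distinct sets in the chain, for which there are finitely many possibilities. By compactness, some adapted minor therefore has modulus at least $c>0$, with $c$ independent of $\zeta$, $\delta$, $t$ and the class.

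*Step 3 (Statement 1).* On our class, $|z_j|>2^{e_j}$ for $j\in I$, and $|z_i|\le2^{e_i+1}$ for $i\in U$. Consider the part of the class where a given adapted minor has modulus at least $c$. There, by (F2), the Jacobian of $((y_r)_V,z_U)$ with respect to $\delta_I$ has modulus at least $c\prod_{j\in I}2^{e_j}$. Lemma A.2 bounds the volume of this part by

$$
C\,2^{\sum_{i\in U}e_i-\sum_{j\in I}e_j}\le C\,2^{-\kappa\ell},
$$

where we summed the last condition of (6) over $k$. Summing over triples and classes gives $\operatorname{vol}\mathcal E\le C(\ell+1)^q2^{-\kappa\ell}$, as required. Finally, $\gamma_{RA}\le\int_0^\infty2t\,\Pi(t)\,dt$, which is finite if $\kappa\ge3$.

*Step 4 (Statement 2).* All matrices are real at $\zeta=\pm1$, so we may take $v$ real with $|G_pv|=2$. Let $S\subseteq J$ be the support of $Zv$ at $\delta^0$.

By (F2), changing $\delta^0_{S^c}$ does not change the steady-state signals. Move these coordinates slightly, so that every column submatrix of $N$ has locally constant rank as a function of $\delta_{S^c}$. By (F3), $r'=\operatorname{rank}N_S\le r$ at the new $\delta^0$.

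Put $\bar S=\{i:N_i\in\operatorname{im}N_S\}$. Lemma A.1 gives $\ker T(\bar S)=\ker N_{\bar S}$. For $\delta$ near $\delta^0$, let $d$ be as in (F2), and define $\phi(\delta)=N_{\bar S}d_{\bar S}$, with $N$ taken at $\delta^0$. Since $R(\bar S)v=0$, (2) yields

$$
|y_r|+|z_{\bar S^c}|\le C|\phi(\delta)|+C|\delta-\delta^0|\,|z_{\bar S^c}| .
$$

Near $\delta^0$ we therefore have $|y_r|\le C|\phi|$, and also $|y_p|>1$.

The smooth map $\phi$ takes values in $\operatorname{im}N_S$ and vanishes at $\delta^0$. Its derivative there has the columns $N_jz_j$ for $j\in S$, so it is onto this $r'$-dimensional space. By the implicit function theorem, the set of nearby $\delta$ with $C|\phi|\le1/t$ has volume at least $ct^{-r'}\ge ct^{-r}$. On this set, $X^s(\zeta,tv,\delta)>t^2$. Theorem 4.1 gives $\Pi(t)\ge ct^{-r}$, and the last assertion follows from $\gamma_{RA}\ge t^2\,\Pi(t)$. ∎
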